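\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\cG}{\mathcal G}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\QBIC}{\mathrm{QBIC}}
\allowdisplaybreaks

\title[QBIC of SEM with redundant factors]{QBIC of SEM with redundant latent factors for diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the marginal quasi-likelihood in structural equation modeling (SEM) for diffusion processes when a candidate model has too many latent factors. The observable variables form blocks, each block loads freely on its own factors, and the blocks are connected by a directed acyclic graph. Under an identifiability condition on the true model, we find the coefficients of $\log n$ and $\log\log n$ in closed form, provided that each overfactored block is a sink in some Markov equivalent graph or has enough indicators. This proviso is automatic for one exogenous and one endogenous block, and for any number of freely correlated blocks. It cannot be dropped in general, and without it we obtain two-sided bounds. When it holds, the posterior distribution has a phase transition: a redundant factor either separates from the other blocks at rate $n^{-1/4}$, or loses its loadings at rate $n^{-1/2}$ and stays correlated with them. The formula gives a quasi-Bayesian information criterion that is accurate up to $O_p(1)$ for these singular models.
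\end{abstract}
\maketitle

\section{Introduction}

We consider the choice of the numbers of latent factors in structural equation modeling (SEM) for diffusion processes. We begin with the true model. The $p$-dimensional observable process $\X_t$ consists of blocks $\X_{1,t},\dots,\X_{G,t}$ of dimensions $p_1,\dots,p_G$. Its coordinates are called indicators. Let $\cG_0$ be a directed acyclic graph (DAG) on $\{1,\dots,G\}$. For each $g$,
\begin{align}
\X_{g,t}=\Lambda_{g,0}\eta_{g,t}+\delta_{g,t},\qquad
\eta_{g,t}=\sum_{j:\,j\to g}B_{gj,0}\eta_{j,t}+\zeta_{g,t}. \label{true}
\end{align}
Here $\eta_{g,t}$ is a latent common factor of dimension $r_g\ge0$, $\Lambda_{g,0}\in\R^{p_g\times r_g}$ has rank $r_g$, and $B_{gj,0}\in\R^{r_g\times r_j}$ may have any rank. The stacked unique factors solve
\begin{align*}
\dd\zeta_t=b_1(\zeta_t)\dd t+\dd W_{1,t},\qquad
\dd\delta_t=b_2(\delta_t)\dd t+D_0^{1/2}\dd W_{2,t}
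\end{align*}
with fixed initial values, where $W_1$ and $W_2$ are independent standard Wiener processes and $D_0$ is diagonal and positive definite. Any other non-singular volatility of $\zeta_{g,t}$ can be absorbed into the coefficients of \eqref{true}. We observe $\X_{iT/n}$ for $i=0,\dots,n$, with $T>0$ fixed.

A parametric model is specified by a DAG $\cG$ on $\{1,\dots,G\}$ and by numbers of factors $k=(k_1,\dots,k_G)$. It has the form \eqref{true} with $(\cG,k)$ in place of $(\cG_0,r)$. Its parameter $\theta\in\Theta\subset\R^q$ consists of all entries of $\Lambda_g\in\R^{p_g\times k_g}$, all entries of $B_{gj}\in\R^{k_g\times k_j}$ for the arrows $j\to g$, and the diagonal entries of $D$. The set $\Theta$ is compact with non-empty interior, and $D$ is positive definite on $\Theta$. The covariance matrix per unit time is
\begin{align*}
\Sigma(\theta)=\Lambda\Phi\Lambda^\top+D,\qquad \Phi=(\mathbb I-B)^{-1}(\mathbb I-B)^{-\top},
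\end{align*}
where $\Lambda$ is block diagonal with blocks $\Lambda_g$, and $B$ has blocks $B_{gj}$ on the arrows and zeros elsewhere. We write $\Sigma_0$ and $\Phi_0$ for these matrices in the true model. Block $g$ is \emph{overfactored} if $k_g>r_g$.

These are exploratory SEMs in the sense of Asparouhov and Muth\'en \cite{AM}. When $k_g=1$ for all $g$, they are the usual recursive SEMs in which each indicator measures one factor. When $G=2$ and $\cG$ is $1\to2$, we obtain the model of Kusano and Uchida \cite{KU} with unrestricted loadings and unrestricted regression of the endogenous factors on the exogenous ones. We fix the scale of the factors through their volatilities, and we allow the fitted loadings to lose rank.

Eguchi and Masuda \cite{EM} derived the quasi-Bayesian information criterion (QBIC) from an expansion of the marginal quasi-likelihood. Kusano and Uchida \cite{KU} obtained the expansion for SEM, with the penalty $q\log n$, and later proposed a QBIC for SEM with jumps \cite{KU2}. The expansion in \cite{KU} requires an identifiable parameter and a non-singular information matrix. Both fail as soon as a block is overfactored. It therefore does not give the posterior probabilities of the larger candidates that arise whenever the numbers of factors are unknown.

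For singular models, Watanabe \cite{W} showed that $q/2$ is replaced by a learning coefficient, and that a $\log\log n$ term may appear. The criterion of Drton and Plummer \cite{DP} takes these constants as its input, and they have to be found for each class of models. They are known for reduced rank regression (Aoyagi and Watanabe \cite{AW}) and for Gaussian latent forests with scalar nodes (Drton et al.\ \cite{DLWZ}); see also \cite{DMW} for probabilistic principal component analysis. The closest result is that of Drton et al.\ \cite{DG} on factor analysis, which is the case $G=1$. They proved that the learning coefficient is $\{p(k+2)+r(p-k+1)\}/4$, with no $\log\log n$ term, when $\Sigma_0$ is generic and $\binom{p-k+1}{2}\ge p$. Nguyen and Hirose \cite{NH} proved the consistency of BIC in factor analysis without evaluating the marginal likelihood. These results do not cover structural equations between multidimensional factors.

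In this paper we determine the penalty for such models. Suppose that $\cG$ is complete, as in the two-block model, that the candidate contains the true model, and that the identifiability condition [C1] below holds. Then the penalty $q\log n$ must be replaced by
\begin{align}
\Biggl(d+\sum_{g=1}^G\sum_{j=1}^{k_g-r_g}\min\Bigl\{\alpha_{g,j},\frac{\alpha_{g,j}+s_g}{2}\Bigr\}\Biggr)\log n-2\,\#\{(g,j):\alpha_{g,j}=s_g\}\log\log n. \label{intro}
\end{align}
Here $d$ is the dimension of the model without the redundant factors, $\alpha_{g,j}=p_g-k_g+2j-1$, and $s_g$ is the number of true factors in the other blocks. Theorem \ref{th1} gives the formula for a general DAG under a further condition [C2], and bounds when [C2] fails.

The two terms of the minimum in \eqref{intro} correspond to two behaviours of the posterior (Theorem \ref{th2}). When $\alpha_{g,j}<s_g$, a redundant factor stays correlated with the other blocks however large $n$ is. This cannot occur in factor analysis. It resembles the transition between emptying and merging of components in overfitted mixtures; see Rousseau and Mengersen \cite{RM}.

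Section 2 contains the notation and assumptions. Section 3 states the expansion, the behaviour of the posterior and the corrected criterion. Section 4 gives examples, including one which shows that [C2] cannot be dropped. The proofs are in Section 5 and the Appendix.

\section{Notation and assumptions}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\Leb$ for Lebesgue measure, and $x_+=\max(x,0)$. The submatrix of $\Sigma$ with rows $R$ and columns $R'$ is $\Sigma[R,R']$. An empty matrix counts as non-singular. Put
\begin{align*}
\mathbb Q_n=\frac1T\sum_{i=1}^n(\X_{iT/n}-\X_{(i-1)T/n})(\X_{iT/n}-\X_{(i-1)T/n})^\top.
\end{align*}
The standardized loadings and factor correlations are
\begin{align}
L_g=\Lambda_g\Phi_{gg}^{1/2},\qquad P_{gj}=\Phi_{gg}^{-1/2}\Phi_{gj}\Phi_{jj}^{-1/2}, \label{stand}
\end{align}
so that $\Sigma=LPL^\top+D$ and $P_{gg}=\mathbb I$. For the true model they are denoted by $L_{g,0}$ and $P_0$.

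Next we fix the graph notation. We write $j\sim g$ if $j$ and $g$ are adjacent in $\cG$. Two DAGs are Markov equivalent if they have the same $d$-separations. They then have the same adjacent pairs \cite{VP}. We call $g$ \emph{terminal} if it is a sink, that is, has no children, in some DAG that is Markov equivalent to $\cG$.

Link two neighbours of $g$ unless they are $d$-separated by $\{g\}$. The connected components of this relation are the \emph{branches} at $g$. The weight of a branch is the sum of $r_j$ over its members. Let $\omega_g$ be the largest weight, with $\omega_g=0$ if $g$ has no neighbours. Define
\begin{gather*}
\ell_g=k_g-r_g,\qquad s_g=\sum_{j\sim g}r_j,\qquad \tau_g=2\omega_g-s_g,\\
\alpha_{g,j}=p_g-k_g+2j-1\qquad(j=1,\dots,\ell_g).
\end{gather*}
We always have $\tau_g\le s_g$. A terminal block has at most one branch, because two parents of a sink are $d$-connected given that sink. Hence $\tau_g=s_g$ for terminal $g$.

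We use the following assumptions.
\begin{enumerate}
\item[\textbf{[A]}] The drifts $b_1$ and $b_2$ are globally Lipschitz.
\item[\textbf{[B]}] The prior density $\pi_n$ on $\Theta$ satisfies $0<\inf_{n,\theta}\pi_n(\theta)\le\sup_{n,\theta}\pi_n(\theta)<\infty$.
\end{enumerate}

\begin{remark}
Assumption [A] is used only to obtain $\sqrt n(\mathbb Q_n-\Sigma_0)=O_p(1)$. The results therefore also hold for an independent sample from $N_p(0,\Sigma_0)$, with $\mathbb Q_n$ the sample covariance matrix.
\end{remark}

\section{Main results}

Up to a constant, the Gaussian quasi-log likelihood is
\begin{align*}
\HH_n(\theta)=-\frac n2\Bigl\{\tr\bigl(\Sigma(\theta)^{-1}\mathbb Q_n\bigr)+\log\det\Sigma(\theta)\Bigr\}.
\end{align*}
Let $\hat\theta_n$ be a maximizer. The marginal quasi-likelihood and the quasi-posterior are
\begin{align*}
h_n=\int_\Theta e^{\HH_n(\theta)}\pi_n(\theta)\dd\theta,\qquad \Pi_n(\dd\theta)=h_n^{-1}e^{\HH_n(\theta)}\pi_n(\theta)\dd\theta.
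\end{align*}
We impose two conditions on the candidate model.
\begin{enumerate}
\item[\textbf{[C1]}] The graph $\cG$ contains $\cG_0$, and $r_g\le k_g<p_g$ for all $g$. An overfactored block with $s_g=0$ has $k_g\le p_g-2$. The true parameter, padded with zeros, is an interior point $\theta_0$ of $\Theta$. Each block $g$ satisfies (a) or (b).
\begin{enumerate}
\item[(a)] For every set $S$ of $\ell_g+1$ indicators of block $g$, there are a set $R$ of $r_g$ indicators of block $g$ and a set $R'$ of $r_g$ indicators from any blocks, such that $S,R,R'$ are disjoint and $\Sigma_0[R,R']$ is non-singular.
\item[(b)] $\binom{p_g-k_g+1}{2}>p_g$, and $L_{g,0}$ lies outside the Lebesgue null set defined in Appendix \ref{appgen}.
\end{enumerate}
\item[\textbf{[C2]}] Each overfactored block $g$ is terminal or satisfies $p_g-k_g\ge\tau_g$.
\end{enumerate}

\begin{remark}\label{remC}
Condition (a) holds if two disjoint non-singular $r_g\times r_g$ submatrices remain after any $\ell_g+1$ rows of $\Lambda_{g,0}$ are deleted. This is the row deletion property of Anderson and Rubin \cite{AR}, in the form that Tumura and Sato \cite{TS} used for redundant factors. Condition (a) is weaker, since $R'$ may use other blocks. For example, it holds for every $k_g<p_g$ if $r_g=1$, the loadings of block $g$ are non-zero, and its factor is correlated with another block.

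Condition [C2] holds whenever $\cG$ is complete, because every block is then terminal. It also holds whenever $\cG$ is a tree directed away from a root and the $r_g$ are equal. In that case a block with one neighbour is terminal, and the others have $\tau_g\le0$. For an arbitrary DAG, it suffices that $p_g-k_g\ge s_g$ for the overfactored blocks.
\end{remark}

Define
\begin{gather*}
d=p+\sum_g\Bigl\{p_gr_g-\frac{r_g(r_g-1)}2\Bigr\}+\sum_{j\to g\text{ in }\cG}r_gr_j,\qquad
\bar\lambda=\frac d2+\frac14\sum_g\ell_g(p_g-r_g+s_g),\\
\lambda=\bar\lambda-\frac14\sum_g\sum_{j=1}^{\ell_g}(\tau_g-\alpha_{g,j})_+,\qquad
\nu=\sum_g\nu_g,\qquad \nu_g=\#\{j\le\ell_g:\alpha_{g,j}=\tau_g\}.
\end{gather*}

\begin{theorem}\label{th1}
Under [A], [B], [C1] and [C2], as $n\to\infty$,
\begin{align}
\log h_n=\HH_n(\hat\theta_n)-\lambda\log n+\nu\log\log n+O_p(1). \label{exp}
\end{align}
Under [A], [B] and [C1] alone,
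\begin{align*}
-\bar\lambda\log n+O_p(1)\le\log h_n-\HH_n(\hat\theta_n)\le-\lambda\log n+\nu\log\log n+O_p(1).
\end{align*}
\end{theorem}

Thus, under [C1] and [C2], the learning coefficient is $\lambda$ and its multiplicity is $\nu+1$. Since $\sum_j\alpha_{g,j}=\ell_g(p_g-r_g)$, a complete graph gives \eqref{intro}. Neither constant depends on the ranks of the true path coefficients. For $G=1$, case (b) recovers the formula of \cite{DG} except on the boundary $\binom{p-k+1}{2}=p$. The remainder in \eqref{exp} is $O_p(1)$, which is the accuracy of QBIC in regular models. We do not evaluate it further.

We next describe how the posterior disposes of the redundant factors. Let $\sigma_{g,1}\le\dots\le\sigma_{g,k_g}$ be the singular values of $L_g$, with unit right singular vectors $v_{g,j}$. The directions $v_{g,1},\dots,v_{g,\ell_g}$ define the redundant factors of block $g$, and $\sigma_{g,j}$ is the size of the loadings of the $j$-th one. The size of its covariance with the indicators of the other blocks is
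\begin{align*}
\kappa_{g,j}=\bigl|v_{g,j}^\top(P_{gi}L_i^\top)_{i\ne g}\bigr|.
\end{align*}
We say that a function $f(\theta)$ has \emph{posterior order} $c_n$ if
\begin{align*}
\lim_{K\to\infty}\limsup_{n\to\infty}\mathbf E\bigl[\Pi_n\bigl(f/c_n\notin[K^{-1},K]\bigr)\bigr]=0.
\end{align*}

\begin{theorem}\label{th2}
Assume [A], [B], [C1] and [C2], and let $1\le j\le\ell_g$.
\begin{enumerate}
\item[(i)] If $\alpha_{g,j}>\tau_g$, then $\sigma_{g,j}$ has posterior order $n^{-1/4}$. So does $\kappa_{g,j}$ if $s_g\ge1$.
\item[(ii)] If $\alpha_{g,j}<\tau_g$, then $\sigma_{g,j}$ has posterior order $n^{-1/2}$ and $\kappa_{g,j}$ has posterior order $1$.
\item[(iii)] If $\alpha_{g,j}=\tau_g$, then $\sigma_{g,j}\kappa_{g,j}$ has posterior order $n^{-1/2}$, and for every $K>0$,
\[
\Pi_n\bigl(Kn^{-1/2}\le\sigma_{g,j}\le K^{-1}n^{-1/4}\bigr)\stackrel{p}{\longrightarrow}1.
\]
\end{enumerate}
\end{theorem}

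Finally, consider candidates $m=1,\dots,M$ with fixed positive prior probabilities, and attach the index $m$ to the quantities above. Let $\mathfrak M$ be the set of correctly specified candidates, those with $\Sigma_0\in\Sigma_m(\Theta_m)$. Let $\hat r_n$ be the numbers of factors of a candidate that minimizes the criterion
\[
\QBIC_{2,n}^{(m)}=-2\HH_{m,n}(\hat\theta_{m,n})+q_m\log n
\]
of \cite{KU}. Let $\hat\lambda_m$ and $\hat\nu_m$ be $\lambda_m$ and $\nu_m$ with $r$ replaced by the coordinatewise minimum of $\hat r_n$ and the numbers of factors of Model $m$. We define
\begin{align*}
\QBIC_{3,n}^{(m)}=-2\HH_{m,n}(\hat\theta_{m,n})+2\hat\lambda_m\log n-2\hat\nu_m\log\log n.
\end{align*}

\begin{theorem}\label{th3}
Assume [A], and [B] for every candidate. Suppose that every $m\in\mathfrak M$ satisfies [C1] and [C2], that some $m^*\in\mathfrak M$ has $(\cG,k)=(\cG_0,r)$, and that $q_m>q_{m^*}$ for all other $m\in\mathfrak M$. Then, as $n\to\infty$,
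\begin{align*}
&\QBIC_{3,n}^{(m)}=-2\log h_{m,n}+O_p(1)&&(m\in\mathfrak M),\\
&\mathbf P\bigl(\QBIC_{3,n}^{(m^*)}<\QBIC_{3,n}^{(m)}\bigr)\longrightarrow1&&(m\ne m^*).
\end{align*}
The posterior probability of $m^*$ tends to one in probability, and that of $m\in\mathfrak M$ is
\[
n^{-(\lambda_m-\lambda_{m^*})}(\log n)^{\nu_m}e^{O_p(1)}.
\]
\end{theorem}

\section{Examples}

\subsection{True model}
We take the true model of \cite[Section 4]{KU}. An exogenous factor $\xi$ has four indicators with loadings $(1,3,4,6)$. The endogenous factors $\eta^{(1)}=3\xi+\zeta^{(1)}$ and $\eta^{(2)}=2\xi+\zeta^{(2)}$ have three indicators each, with loadings $(1,3,2)$ and $(1,2,4)$. The variances per unit time of $\xi,\zeta^{(1)},\zeta^{(2)}$ are $9,9,1$. Condition [C1](a) for the candidates below is checked in Appendix \ref{appex}.

\subsection{Parametric models}
First use the two blocks of \cite{KU}, so that $(p_1,p_2)=(4,6)$, $r=(1,2)$ and $d=27$. The table compares the correct penalty $2\lambda\log n-2\nu\log\log n$ with the number of parameters net of rotations, $q'=q-\sum_gk_g(k_g-1)/2$.
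\begin{center}
\begin{tabular}{c|cccccc}
$(k_1,k_2)$&$(1,2)$&$(2,2)$&$(1,3)$&$(3,2)$&$(2,3)$&$(3,3)$\\\hline
$q'$&27&32&32&36&38&43\\
$2\lambda$&27&29.5&29.5&32&32&34.5\\
$\nu$&0&0&0&1&0&1
\end{tabular}
\end{center}
For instance, the posterior odds of $(3,3)$ against $(1,2)$ have order $n^{-15/4}\log n$. Counting parameters would give $n^{-8}$.

Next use three blocks with $(p_1,p_2,p_3)=(4,3,3)$ and the graph $2\leftarrow1\to3$. For $k=(1,1,1)$ this is Model 1 of \cite{KU}, up to the scaling of the factors. For $1\le k_1\le3$ and $k_2,k_3\in\{1,2\}$, we obtain $\nu=0$ and
\[
2\lambda=22+\tfrac52(k_1-1)+\tfrac32(k_2-1)+\tfrac32(k_3-1).
\]

\subsection{The phase transition and the role of [C2]}
Suppose that $G\ge2$ mutually correlated factors have three indicators each, all with non-zero loadings. Take $\cG$ complete and fit a second factor to the first block. Then $\alpha_{1,1}=2$ and $\tau_1=G-1$. For $G=2$ the redundant factor separates from the other block. For $G=3$ a $\log\log n$ term appears. For $G\ge4$ the redundant factor keeps correlations of order one with the other blocks.

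The following mediation model shows that the inequality in [C2] cannot be weakened in general.

\begin{proposition}\label{prop}
Let $\cG$ be $1\to2\to3$, with $k_1=r_1\ge1$, $r_2=r_3=1$ and $k_2=k_3=2$. Assume [A], [B] and [C1]. Then \eqref{exp} holds if and only if [C2] holds, that is, if and only if $p_2>r_1$.
\end{proposition}

We do not determine the exact penalty when [C2] fails.

\section{Proof}

Throughout, [C1] is assumed and $\eps>0$ is small. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $\eps$, $n$ or $\theta$. Put $N_g=p_g-r_g+s_g$ and
\begin{gather*}
\Theta(\eps)=\{\theta\in\Theta:|\Sigma(\theta)-\Sigma_0|\le\eps\},\qquad \VV(\eps)=\Leb\Theta(\eps),\\
w_g(\eps)=\eps^{\ell_gN_g/2}\Bigl(\log\frac1\eps\Bigr)^{\nu_g}\prod_{j=1}^{\ell_g}\eps^{-(\tau_g-\alpha_{g,j})_+/2},\qquad
w(\eps)=\eps^d\prod_gw_g(\eps)=\eps^{2\lambda}\Bigl(\log\frac1\eps\Bigr)^\nu.
\end{gather*}
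As in \cite{W}, the marginal likelihood is governed by the volume $\VV(\eps)$. The main task is to show that $\VV(\eps)\asymp w(\eps)$.

Number the blocks so that arrows go from smaller to larger indices. Write $\pa$ for the parents of $g$ and $<g$ for all earlier blocks. A positive definite block matrix $P$ is \emph{Markov} if
\begin{align}
P_{g,<g}=P_{g,\pa}P_{\pa,\pa}^{-1}P_{\pa,<g}\qquad(g=1,\dots,G). \label{markov}
\end{align}
For a centred Gaussian vector $(f_1,\dots,f_G)$ with covariance $P$, this is the ordered Markov property. It holds if and only if every $d$-separation in $\cG$ gives a conditional independence of the corresponding vectors $f_g$ \cite{LDLL}. In particular it depends only on the Markov equivalence class of $\cG$. Let $\mathcal P$ be the set of Markov matrices with $P_{gg}=\mathbb I_{k_g}$. We call $x=(P_{gj})_{j\to g}$ the \emph{edge coordinates} of $P$.

\begin{lemma}\label{lem1}
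The edge coordinates map $\mathcal P$ bijectively onto an open set, and $P$ is a smooth function of $x$. The map $(\Lambda,B,D)\mapsto(L,x,D)$ given by \eqref{stand} is a diffeomorphism onto the set of all such triples.
\end{lemma}

\begin{proof}
Formula \eqref{markov} recovers $P$ from $x$ recursively and smoothly. The result is positive definite exactly when each $Y_g=P_{g,\pa}P_{\pa,\pa}^{-1/2}$ has operator norm less than one.

Given the coefficients of the earlier blocks, $\tilde B_g=(B_{gj}\Phi_{jj}^{1/2})_{j\in\pa}P_{\pa,\pa}^{1/2}$ is an invertible linear function of $(B_{gj})_{j\in\pa}$. The matrix $P$ in \eqref{stand} is Markov, and $Y_g=(\mathbb I+\tilde B_g\tilde B_g^\top)^{-1/2}\tilde B_g$. This is a diffeomorphism onto the open unit ball of the operator norm, with inverse $\tilde B_g=(\mathbb I-Y_gY_g^\top)^{-1/2}Y_g$. Induction on $g$ shows that $B\mapsto x$ is a diffeomorphism. Given $B$, the map $\Lambda\mapsto L$ is linear and invertible.
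\end{proof}

Since $\Theta$ is compact, this change of variables alters volumes by bounded factors. We use the coordinates $(L,x,D)$ from now on. A \emph{rotation} is a map $L_g\mapsto L_gO_g$, $P_{gj}\mapsto O_g^\top P_{gj}O_j$ with orthogonal $O_g$. It preserves $\Sigma$, $\mathcal P$ and Lebesgue measure.

A redundant factor can absorb part of the unique variance of an indicator, so $D$ need not be close to $D_0$ on $\Theta(\eps)$. The next lemma shows that enough of its entries are close. Under (a), it is a quantitative form of the argument of \cite{AR,TS}.

\begin{lemma}\label{lem2}
There is a constant $K_1$ with the following property. For every $\theta\in\Theta(\eps)$ and every $g$, there is a set $R_g$ of $r_g$ indicators of block $g$ such that the rows $R_g$ of $L_{g,0}$ are linearly independent and $|(D-D_0)_{ii}|\le K_1\eps$ for $i\in R_g$.
\end{lemma}

\begin{proof}
Case (b) is treated in Appendix \ref{appgen}. Assume (a) and put $\Delta=D_0-D$. Then
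\[
\Sigma(\theta)-D=(\Sigma_0-D_0)+\Delta+O(\eps).
\]
The rows of block $g$ have rank at most $k_g$ in $\Sigma(\theta)-D$, and at most $r_g$ in $\Sigma_0-D_0$. Let $S$ consist of the $\ell_g+1$ indicators of block $g$ with the largest $|\Delta_{ii}|$, and take $R,R'$ from (a).

The submatrix of $\Sigma(\theta)-D$ with rows $R\cup S$ and columns $R'\cup S$ has size $k_g+1$, so it is singular. The matrix $\Delta$ enters only its $S\times S$ corner. In the same submatrix of $\Sigma_0-D_0$, the Schur complement of $\Sigma_0[R,R']$ vanishes. Hence the Schur complement for $\Sigma(\theta)-D$ is a singular matrix of the form $\Delta[S,S]+O(\eps)$. It follows that $\min_{i\in S}|\Delta_{ii}|=O(\eps)$. By the choice of $S$, we can take $R_g=R$.
\end{proof}

Fix one of the finitely many choices $R=(R_g)_g$, and list $R_g$ first within block $g$. As in \cite[Section 3.4]{DG}, we use an LQ decomposition. If the rows $R_g$ of $L_g$ are linearly independent, a rotation brings $L_g$ to the form
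\begin{align}
L_g=\begin{pmatrix}U_g&0\\V_g&A_g\end{pmatrix}=(F_g\ \ \hat A_g), \label{slice}
\end{align}
where $U_g$ is $r_g\times r_g$ and lower triangular with positive diagonal, and $A_g$ is $(p_g-r_g)\times\ell_g$. We call the set of points of this form the \emph{slice} for $R$. We rotate the true factors in the same way, and write $F_{g,0}$ and again $P_0$ for the result.

Lebesgue measure on the rows $R_g$ is the product of a constant, the measure $\prod_i(U_g)_{ii}^{k_g-i}\dd U_g$, and the invariant measure on orthonormal frames \cite[Chapter 2]{Mu}. Therefore a rotation-invariant set on which every $U_g$ is near its true value has volume comparable to the volume of its slice.

Split $f_g=(a_g,z_g)$ into its first $r_g$ and last $\ell_g$ coordinates. Split $P$ accordingly into $P^{aa},P^{za},P^{zz}$, so that $P^{za}_{gj}=\mathrm{Cov}(z_g,a_j)$. On the slice,
\begin{align}
\Sigma=FP^{aa}F^\top+\hat AP^{za}F^\top+(\hat AP^{za}F^\top)^\top+\hat AP^{zz}\hat A^\top+D. \label{sigma}
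\end{align}
The edge coordinates consist of $x^{aa}$, $x^{zz}$ and the matrices
\[
C_g=(P^{za}_{gj})_{j\sim g}\in\R^{\ell_g\times s_g}.
\]
Let $\psi\in\R^d$ list the free entries of $F-F_0$, of $x^{aa}-x_0^{aa}$, and of $\diag(D-D_0+\hat A\hat A^\top)$. We use $(\psi,x^{zz},(A_g,C_g)_g)$ as coordinates on the slice. This change has Jacobian one.

Regard the rows of $A_g$ and the columns of $C_g$ as $N_g$ vectors in $\R^{\ell_g}$, divided into \emph{groups}. Each row of $A_g$ is a group by itself, and the columns of $C_g$ that belong to one branch form a group. Let $\mathcal O_g(\eps)$ be the set of $(A_g,C_g)$ for which
\begin{itemize}
\item all these vectors have norm at most $K_0$, and
\item vectors in different groups have inner product at most $K_0\eps$ in absolute value.
\end{itemize}
For $\ell_g=0$ this set is a point of mass one.

\begin{lemma}\label{lem3}
If the constant $K_0$ is large enough, every $\theta\in\Theta(\eps)$ is a rotation of a point in the slice for some $R$, and this point lies in
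\begin{align}
\{|\psi|\le K_0\eps\}\times\{|x^{zz}|\le K_0\}\times\prod_g\mathcal O_g(\eps). \label{prod}
\end{align}
Moreover, it satisfies $A_gP^{za}_{gj}=O(\eps)$ for all $g$ and $j$.
\end{lemma}

\begin{proof}
Choose $R$ by Lemma \ref{lem2}. The Gram matrix of the rows $R_g$ of $L_g$ is within $O(\eps)$ of its true value. So \eqref{slice} is available and $U_g=U_{g,0}+O(\eps)$. Let $R_g^c$ be the rest of block $g$. For $j\ne g$,
\begin{align*}
\Sigma[R_g^c,R_g]&=V_gU_g^\top,&\Sigma[R_g^c,R_g^c]&=V_gV_g^\top+A_gA_g^\top+D[R_g^c,R_g^c],\\
\Sigma[R_g,R_j]&=U_gP^{aa}_{gj}U_j^\top,&\Sigma[R_g^c,R_j]&=(V_gP^{aa}_{gj}+A_gP^{za}_{gj})U_j^\top.
\end{align*}
Compare these in turn with the same identities for $\Sigma_0$. We obtain
\begin{align*}
V_g&=V_{g,0}+O(\eps),&A_gA_g^\top+(D-D_0)[R_g^c,R_g^c]&=O(\eps),\\
P^{aa}&=P_0+O(\eps),&A_gP^{za}_{gj}&=O(\eps).
\end{align*}
Since $P^{za}_{gg}=0$, the last relation also holds for $j=g$. This gives $\psi=O(\eps)$ and bounds all the required inner products that involve a row of $A_g$.

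If $i$ and $j$ lie in different branches at $g$, they are $d$-separated by $\{g\}$. Hence $P_{ij}=P_{ig}P_{gj}$, and the same holds for $P_0$. Consequently,
\[
(P^{za}_{gi})^\top P^{za}_{gj}=P^{aa}_{ij}-P^{aa}_{ig}P^{aa}_{gj}=O(\eps).
\]
The bounds on the norms follow from compactness.
\end{proof}

Let $\mathcal H$ be the set of terminal overfactored blocks with $\alpha_{g,1}\le\tau_g$. Condition [C2] says that every overfactored block outside $\mathcal H$ has $\alpha_{g,1}>\tau_g$. Put $\beta_g=1$ for $g\in\mathcal H$ and $\beta_g=\sqrt\eps$ otherwise. For $K>0$, define
\[
\mathcal K_g(\eps,K)=\bigl\{(A,C):|A|\le K\sqrt\eps,\ |C|\le K\beta_g,\ |AC|\le K\eps\bigr\}.
\]

\begin{lemma}\label{lem4}
For every overfactored block, $\Leb\mathcal O_g(\eps)\lesssim w_g(\eps)$. If $g\in\mathcal H$ or $\alpha_{g,1}>\tau_g$, then uniformly in large $K$,
\[
\Leb\bigl(\mathcal O_g(\eps)\setminus\mathcal K_g(\eps,K)\bigr)\lesssim K^{-1}w_g(\eps).
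\]
\end{lemma}

\begin{proof}
Omit the index $g$. We apply Gram--Schmidt with pivoting to the $N$ vectors. At step $i$, project the unselected vectors onto the orthogonal complement of the earlier pivots. If all these residuals have norm at most $\sqrt\eps$, stop. Otherwise select a longest residual as the $i$-th pivot, and choose $y_i\in\{1,2,4,\dots\}$ so that its norm lies in $(y_i\sqrt\eps,2y_i\sqrt\eps]$. The number $t$ of pivots is at most $\ell$, and $y_i\le K_0/\sqrt\eps$.

Residuals from different groups have inner products $O(\eps)$ at every step. To see this, suppose it holds at step $i$. The component of a residual along the pivot is at most $2y_i\sqrt\eps$ if it belongs to the group of the pivot, and is $O(\sqrt\eps/y_i)$ otherwise. Removing these components changes an inner product between different groups by $O(\eps)$.

Fix the sequence of selected vectors and the values $y_1,\dots,y_t$. Apply Fubini's theorem, taking the selected vectors in order and then the others, and express each vector in the orthonormal frame given by the preceding pivots. Suppose that the $i$-th pivot is the $j$-th one taken from a group of size $b$. Step $i$ restricts the following coordinates:
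\begin{itemize}
\item the $\ell-i+1$ coordinates of the pivot are $O(y_i\sqrt\eps)$;
\item one coordinate of each of the $b-j$ remaining vectors of its group is $O(y_i\sqrt\eps)$;
\item one coordinate of each of the $N-i-(b-j)$ other remaining vectors is $O(\sqrt\eps/y_i)$.
\end{itemize}
All coordinates left at the end are $O(\sqrt\eps)$. This part of $\mathcal O(\eps)$ therefore has volume at most a constant times
\begin{align}
\eps^{\ell N/2}\prod_{i=1}^ty_i^{e_i},\qquad e_i=2b-(N-\ell)-(2j-1)=2b-s-\alpha_j. \label{pivot}
\end{align}

For a row of $A$ we have $b=j=1$, so $e_i=1-s-(p_g-k_g)\le-1$ by [C1]. Fix a branch of largest weight, if there is a branch. Its $j$-th pivot has $e_i=\tau-\alpha_j$. Every other branch has $2b\le s$, so its pivots have $e_i\le-1$.

The sum of $y^e$ over the dyadic $y\le K_0/\sqrt\eps$ has order $1$, $\log(1/\eps)$ or $\eps^{-e/2}$, according as $e<0$, $e=0$ or $e>0$. Summing \eqref{pivot} over the $y_i$ and over the finitely many sequences proves the first claim.

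For the second claim, note that $|C|=O(1)$ and $|AC|=O(\eps)$ on $\mathcal O(\eps)$. A row of $A$ has components $O(\sqrt\eps)$ along all pivots from other groups. So if $|A|>K\sqrt\eps$ and $K$ is large, some row is selected with $y_i\gtrsim K$. If $\alpha_1>\tau$ and $|C|>K\sqrt\eps$, then $y_1\gtrsim K$. In both cases the corresponding exponent is at most $-1$, and the restricted sum is $O(K^{-1})$.
\end{proof}

\begin{lemma}\label{lem5}
Fix $K>0$ and an overfactored block $g$. Then $\Leb\mathcal K_g(\eps,K)\asymp w_g(\eps)$ if $g\in\mathcal H$, and $\Leb\mathcal K_g(\eps,K)\asymp\eps^{\ell_gN_g/2}$ otherwise.

Suppose that $g\in\mathcal H$ or $\alpha_{g,1}>\tau_g$. Let $(A,C)$ be uniform on $\mathcal K_g(\eps,K)$, and let $\sigma_1\le\dots\le\sigma_{\ell_g}$ be the singular values of $A$. As $\eps\to0$:
\begin{itemize}
\item if $\alpha_{g,j}>\tau_g$, then $\sigma_j/\sqrt\eps$ is tight in $(0,\infty)$;
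\item if $\alpha_{g,j}<\tau_g$, then $\sigma_j/\eps$ is tight in $(0,\infty)$;
\item if $\alpha_{g,j}=\tau_g$, then $\sigma_j/\eps\to\infty$ and $\sigma_j/\sqrt\eps\to0$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
If $g\notin\mathcal H$, the set is $\sqrt\eps$ times a fixed compact set with non-empty interior, and $A$ has full column rank almost everywhere. The claims follow.

Let $g\in\mathcal H$, so that $\tau=s$. Given $A$, the admissible $C$ have volume of order $\prod_j\min(1,\eps/\sigma_j)^s$. Under Lebesgue measure on $A$, the singular values have density proportional to
\[
\prod_j\sigma_j^{p_g-k_g}\prod_{i<j}(\sigma_j^2-\sigma_i^2);
\]
see \cite[Chapter 3]{Mu}. This is at most $\prod_j\sigma_j^{\alpha_j-1}$, and it is comparable to that product when $\sigma_{j+1}\ge2\sigma_j$ for all $j$. Furthermore,
\begin{align}
\int_0^{K\sqrt\eps}\sigma^{\alpha_j-1}\min(1,\eps/\sigma)^s\dd\sigma\asymp
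\begin{cases}
\eps^{\alpha_j},&\alpha_j<s,\\
\eps^s\log(1/\eps),&\alpha_j=s,\\
\eps^{(\alpha_j+s)/2},&\alpha_j>s.
\end{cases}\label{oned}
\end{align}
The product of the right-hand sides is $w_g(\eps)$, which gives the upper bound.

For the lower bound, take a small $c>0$. In the three cases of \eqref{oned}, restrict $\sigma_j$ to
\[
[4^jc\eps,\,2\cdot4^jc\eps],\qquad[4^jc\eps,\,c\sqrt\eps],\qquad[4^jc\sqrt\eps,\,2\cdot4^jc\sqrt\eps],
\]
respectively. Since $\alpha_j$ is strictly increasing, this forces $\sigma_{j+1}\ge2\sigma_j$. It also gives $|A|\le K\sqrt\eps$, and each integral keeps its order.

Thus the law of the singular values is bounded by a constant times the product of the probability measures obtained by normalizing the integrands in \eqref{oned}. If $\alpha_j<s$, the density of $u=\sigma/\eps$ under the $j$-th measure is $O(u^{\alpha_j-1}\min(1,u^{-s}))$. If $\alpha_j>s$, the density of $u=\sigma/\sqrt\eps$ is $O(u^{\alpha_j-s-1})$ on $(0,K]$. Both bounds are integrable. If $\alpha_j=s$, then for fixed $K'$ the set $\{\sigma\le K'\eps\}\cup\{\sigma\ge\sqrt\eps/K'\}$ has mass $O(1/\log(1/\eps))$.
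\end{proof}

The set \eqref{prod} leaves out most of the equations between non-adjacent blocks. The next lemma shows that they hold automatically on the sets $\mathcal K_g$.

\begin{lemma}\label{lem6}
For a sufficiently small fixed $\rho>0$, we have $\VV(\eps)\gtrsim\eps^d\prod_g\Leb\mathcal K_g(\eps,\rho)$.
\end{lemma}

\begin{proof}
Fix $R$, and consider the subset
\begin{align}
\{|\psi|\le\eps\}\times\{|x^{zz}|\le\rho\}\times\prod_g\mathcal K_g(\eps,\rho) \label{low}
\end{align}
of the slice. For small $\rho$ it lies in any prescribed neighbourhood of a rotation of $\theta_0$. In particular, its edge coordinates define matrices $P\in\mathcal P$. We show that $\Sigma=\Sigma_0+O(\eps)$ on \eqref{low}. By \eqref{sigma}, it suffices to prove
\begin{align}
P^{aa}=P_0+O(\eps),\qquad A_gP^{za}_{gj}=O(\eps)\quad\text{for all }g,j. \label{need}
\end{align}

Deleting coordinates of a sink preserves the Markov property. By Markov equivalence, so does deleting coordinates of a terminal block. Delete $z_g$ for all $g\in\mathcal H$. By Lemma \ref{lem1} in the reduced dimensions, the remaining covariance matrix is a smooth function of $x^{aa}$, of the remaining part of $x^{zz}$, and of
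\[
C'=(C_g)_{g\notin\mathcal H}=O(\sqrt\eps).
\]
Changing the signs of all remaining $z_g$ preserves the Markov property and replaces $C'$ by $-C'$. So the $aa$ part of this function is even in $C'$, and its $za$ part is odd.

At $C'=0$ the $za$ part vanishes. Then \eqref{markov} splits, so the $aa$ part is itself Markov. It therefore equals $P_0+O(\eps)$, because $x^{aa}=x_0^{aa}+O(\eps)$. Taylor's formula in $C'$ now gives
\begin{align}
P^{aa}=P_0+O(\eps),\qquad P^{za}_{gj}=O(\sqrt\eps)\quad(g\notin\mathcal H,\ \text{all }j). \label{small}
\end{align}
This proves \eqref{need} except for $g\in\mathcal H$.

For $g\in\mathcal H$, keep $z_g$ and delete $z_i$ for the other $i\in\mathcal H$. Let $f'$ consist of the remaining factors of the neighbours of $g$. In a Markov equivalent DAG, $g$ is a sink whose parents are these neighbours. Hence, for $j\ne g$,
\[
P^{za}_{gj}=\mathrm{Cov}(z_g,f')\,\mathrm{Var}(f')^{-1}\,\mathrm{Cov}(f',a_j).
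\]
By \eqref{small}, $\mathrm{Var}(f')$ is block diagonal in its $a$ and $z$ parts up to $O(\sqrt\eps)$, and the $z$ part of $\mathrm{Cov}(f',a_j)$ is $O(\sqrt\eps)$. Thus $P^{za}_{gj}=C_g\cdot O(1)+O(\sqrt\eps)$. Since $A_gC_g=O(\eps)$, $A_g=O(\sqrt\eps)$ and $P^{za}_{gg}=0$, we obtain \eqref{need}.

The union of all rotations of \eqref{low} has volume comparable to that of \eqref{low}. By compactness of the rotation group, a fixed finite number of rotations of a neighbourhood of $\theta_0$ in $\Theta$ cover this union. So a fixed fraction of its volume lies in $\Theta$. Replacing $\eps$ by a constant multiple and using Lemma \ref{lem5} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th1}}]
Lemmas \ref{lem3} and \ref{lem4} give $\VV(\eps)\lesssim w(\eps)$. Lemmas \ref{lem5} and \ref{lem6} give $\VV(\eps)\gtrsim\eps^{2\bar\lambda}$. Under [C2] they give $\VV(\eps)\gtrsim w(\eps)$, since $w_g(\eps)=\eps^{\ell_gN_g/2}$ for $g\notin\mathcal H$.

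By [A], $\X_t=\X_0+\int_0^t\mu_u\dd u+\Sigma_0^{1/2}W_t$ with a continuous process $\mu$ and a standard Wiener process $W$. The squared increments of the drift term sum to at most $(T/n)\int_0^T|\mu_u|^2\dd u$. By the Cauchy--Schwarz inequality, the drift changes $\mathbb Q_n$ by $O_p(n^{-1/2})$. Hence
\[
Z_n=\sqrt n\,|\mathbb Q_n-\Sigma_0|=O_p(1).
\]

Let $\HH_n^0$ be the quasi-log likelihood at $\Sigma_0$, and put $\gamma(\theta)=|\Sigma(\theta)-\Sigma_0|$. Then
\[
\HH_n(\theta)-\HH_n^0=-n\,\mathrm{KL}(\theta)-\frac n2\tr\bigl\{(\Sigma(\theta)^{-1}-\Sigma_0^{-1})(\mathbb Q_n-\Sigma_0)\bigr\},
\]
where $\mathrm{KL}(\theta)$ is the Kullback--Leibler divergence of $N_p(0,\Sigma_0)$ from $N_p(0,\Sigma(\theta))$. On compact sets of positive definite matrices, $\mathrm{KL}\asymp\gamma^2$, and the last term is $O(\sqrt n\,\gamma Z_n)$. So there are constants $c,c'>0$ with
\begin{align}
-c'n\gamma(\theta)^2-c'Z_n^2\le\HH_n(\theta)-\HH_n^0\le-cn\gamma(\theta)^2+c'Z_n^2. \label{quad}
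\end{align}
In particular, $0\le\HH_n(\hat\theta_n)-\HH_n^0=O_p(1)$.

Let $\eps_n=n^{-1/2}$. The upper bound on $\VV$ and the boundedness of $\Theta$ give $\VV(u\eps_n)\lesssim(1+u)^{2\lambda}w(\eps_n)$ for all $u>0$. For every fixed $c>0$, therefore,
\begin{align}
e^{-c}\,\VV(\eps_n)\le\int_\Theta e^{-cn\gamma(\theta)^2}\dd\theta=\int_0^\infty2cue^{-cu^2}\VV(u\eps_n)\dd u\lesssim w(\eps_n). \label{lap}
\end{align}
Since $w(\eps_n)\asymp n^{-\lambda}(\log n)^\nu$, both assertions follow from [B], \eqref{quad} and \eqref{lap}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th2}}]
By \eqref{quad} and \eqref{lap}, for every Borel set $E$ and every $u\ge1$,
\[
\Pi_n(E)\lesssim e^{2c'Z_n^2}\biggl\{\frac{\Leb(E\cap\Theta(u\eps_n))}{w(\eps_n)}+e^{-cu^2/2}\biggr\}.
\]
Here $Z_n$ is tight and $\VV(u\eps_n)\asymp w(\eps_n)$ for fixed $u$. So it suffices to prove the statements for the uniform distribution on $\Theta(\eps)$, with $\eps$ in place of $n^{-1/2}$.

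Outside a null set, the singular values of $L_g$ are distinct, and $\sigma_{g,j}$ and $\kappa_{g,j}$ are invariant under rotations. By Lemmas \ref{lem3} and \ref{lem4}, all but a fraction $O(K^{-1})$ of $\Theta(\eps)$ consists of rotations of points of the sets
\begin{align}
\{|\psi|\le K_0\eps\}\times\{|x^{zz}|\le K_0\}\times\prod_g\mathcal K_g(\eps,K), \label{core}
\end{align}
one for each $R$. Fix $K$. These sets have volume of order $w(\eps)$. It is therefore enough to show that the points which come from $\Theta(\eps)$ and violate the claims occupy a small fraction of \eqref{core}.

On \eqref{core},
\[
L_g=\begin{pmatrix}U_g&0\\V_g&\mathbb I\end{pmatrix}\begin{pmatrix}\mathbb I&0\\0&A_g\end{pmatrix},
\]
where the first factor and its inverse are bounded, and $A_g=O(\sqrt\eps)$. Hence $\sigma_{g,j}$ is comparable to the $j$-th smallest singular value of $A_g$. Lemma \ref{lem5} gives all the claims on $\sigma_{g,j}$. It remains to show that $\sigma_{g,j}\kappa_{g,j}/\eps$ is tight in $(0,\infty)$ when $s_g\ge1$. Note that $s_g\ge1$ is automatic in (ii) and (iii).

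Write $\sigma$, $\kappa$ and $v=(v^a,v^z)$ for $\sigma_{g,j}$, $\kappa_{g,j}$ and $v_{g,j}$. Let $\tilde v$ be the corresponding left singular vector. The equation $L_gv=\sigma\tilde v$ gives $v^a=O(\sigma)$ and $A_gv^z=O(\sigma)$. The equation $L_g^\top\tilde v=\sigma v$ then gives $F_g^\top\tilde v=\sigma v^a=O(\eps)$. At points that come from $\Theta(\eps)$, the covariances $\Sigma_{gi}$ with $i\ne g$ have the form $F_g\cdot O(1)+O(\eps)$. Thus
\[
\sigma\kappa=|\tilde v^\top(\Sigma_{gi})_{i\ne g}|=O(\eps).
\]

For the lower bound, keep only the columns $R_i$ with $i\sim g$ in the definition of $\kappa$. This gives
\[
\kappa\gtrsim\bigl|(v^z)^\top C_g+(v^a)^\top(P^{aa}_{gi})_{i\sim g}\bigr|.
\]
Fix all coordinates except $C_g$. Then $v$ and the second term are fixed, and $C_g$ ranges over a symmetric convex body $\mathcal C$. Let $\varphi(C_g)$ be the first entry of $(v^z)^\top C_g$. For a small $c>0$, the body $\mathcal C$ contains the matrix whose first column is $c\min(\beta_g,\eps/\sigma)v^z$ and whose other columns are zero. Since $|v^z|\to1$,
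\[
\bar\varphi=\max_{\mathcal C}\varphi\gtrsim\min(\beta_g,\eps/\sigma).
\]
Each section of $\mathcal C$ by a level set of $\varphi$ is the base of a cone in $\mathcal C$ over which $\varphi$ varies by at least $\bar\varphi$. So a slab on which $\varphi$ varies by $\rho\bar\varphi$ occupies a fraction $O(\rho)$ of $\mathcal C$. It follows that $\kappa\ge\rho\min(\beta_g,\eps/\sigma)$ outside a fraction $O(\rho)$ of \eqref{core}. Finally, $\eps/(\sigma\beta_g)$ is bounded in probability by Lemma \ref{lem5}. Hence $\sigma\kappa/\eps$ is bounded away from zero in probability.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th3}}]
Inequality \eqref{quad} holds for every candidate. So $\HH_{m,n}(\hat\theta_{m,n})=\HH_n^0+O_p(1)$ for $m\in\mathfrak M$. For $m\notin\mathfrak M$, compactness shows that $\HH_{m,n}(\hat\theta_{m,n})$ and $\log h_{m,n}$ are at most $\HH_n^0-cn+O_p(1)$ for some $c>0$. Therefore $m^*$ is the unique minimizer of $\QBIC_{2,n}$ with probability tending to one, and $\mathbf P(\hat r_n=r)\to1$. The first claim now follows from Theorem \ref{th1}.

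For $m\in\mathfrak M$, we have
\[
4(\lambda_m-\lambda_{m^*})=2(d_m-d_{m^*})+\sum_g\sum_{j=1}^{\ell_g}\bigl\{\alpha_{g,j}+s_g-(\tau_g-\alpha_{g,j})_+\bigr\}.
\]
Here $d_m\ge d_{m^*}$, and each summand is positive because $\tau_g\le s_g$. If the sum is empty, then $d_m-d_{m^*}=q_m-q_{m^*}$. Hence $\lambda_m>\lambda_{m^*}$ for $m\ne m^*$. Since $\nu_{m^*}=0$, the other claims follow from Theorem \ref{th1} and the bounds above.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
Block 3 is terminal, and $\alpha_{3,1}\ge2>\tau_3=1$. Block 2 has the two branches $\{1\}$ and $\{3\}$, so it is not terminal, and $\tau_2=r_1-1$. Thus [C2] is equivalent to $p_2>r_1$, and in that case Theorem \ref{th1} applies.

Suppose that $p_2\le r_1$. Then $\alpha_{2,1}\le\tau_2$, so $\eps^{N_2/2}=o(w_2(\eps))$. The identity $P_{31}=P_{32}P_{21}$ gives
\[
P^{za}_{31}=P^{za}_{32}P^{aa}_{21}+P^{zz}_{32}P^{za}_{21}.
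\]
By the last assertion of Lemma \ref{lem3}, $|A_3|\,|P^{zz}_{32}|\,|P^{za}_{21}|=O(\eps)$. For any $\rho>0$, one of the following must therefore hold:
\[
|A_3|\le\rho\sqrt\eps,\qquad|P^{zz}_{32}|\le\rho,\qquad|P^{za}_{21}|=O(\rho^{-2}\sqrt\eps).
\]
By Lemmas \ref{lem4} and \ref{lem5}, the first two parts of \eqref{prod} have volume at most a small multiple of $w(\eps)$ when $\rho$ is small. In the third part, a pivot of block 2 from the branch $\{1\}$ has $y_1=O(\rho^{-2})$. By \eqref{pivot}, block 2 then contributes only $O(\eps^{N_2/2})$ for fixed $\rho$.

Hence $\VV(\eps)=o(w(\eps))$. Dominated convergence in \eqref{lap}, together with \eqref{quad}, shows that the remainder in \eqref{exp} tends to $-\infty$ in probability.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem2} under [C1](b)}\label{appgen}
We work in one block and omit its index. Thus $p,k,r,\ell$ refer to that block, and $c=p-k$ satisfies $c(c+1)/2>p$. The lemma is trivial for $r=0$, where we take the null set to be empty. Let $r\ge1$.

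For $L\in\R^{p\times r}$, a set $J$ of at least $r$ rows, a diagonal matrix $\Delta'$ indexed by $J$, and $\iota\in\{0,1\}$, put
\[
\mathsf M=\begin{pmatrix}\Delta'&L_J\\L_J^\top&-\iota\,\mathbb I_r\end{pmatrix}.
\]
Let $\mathcal N$ be the set of $L$ for which at least one of the following holds:
\begin{itemize}
\item some $r\times r$ minor of $L$ vanishes;
\item $\dim\ker\mathsf M\ge c$ for some $J$, some $\iota$, and some $\Delta'$ with at most $r$ zero diagonal entries.
\end{itemize}
This is the exceptional set in [C1](b).

\emph{The set $\mathcal N$ is null.} Fix $J$ and $\iota$. Consider the open set of $(L,\Delta')$ on which no $r\times r$ minor of $L$ vanishes and $\Delta'$ has at most $r$ zeros on its diagonal. Let $(y,z)\in\ker\mathsf M$. If $y=0$, then $L_Jz=0$, so $z=0$. If $z=0$, then $y$ is supported on the zeros of $\Delta'$ and $L_J^\top y=0$, so $y=0$. Therefore, if the columns of $\binom YZ$ form a basis of the kernel, both $Y$ and $Z$ have full column rank.

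Let $c'$ be the dimension of the kernel. A perturbation $E$ of $L_J$ changes the restriction of the form $\mathsf M$ to its kernel by $Y^\top EZ+Z^\top E^\top Y$. This ranges over all symmetric $c'\times c'$ matrices. So $(L,\Delta')\mapsto\mathsf M$ is transversal to the manifold of symmetric matrices of corank $c'$, which has codimension $c'(c'+1)/2$. For $c'\ge c$, the preimage is a manifold of dimension at most
\[
pr+|J|-c(c+1)/2<pr.
\]
Its projection to the space of $L$ is null.

\emph{The estimate.} Let $L=L_{g,0}\notin\mathcal N$. Let $\Delta$ be block $g$ of $D_0-D$, and let $\rho$ be the $(\ell+1)$-th largest of the $|\Delta_{ii}|$. We show that $\rho\lesssim|\Sigma(\theta)-\Sigma_0|$ on $\Theta$. The lemma follows by taking for $R_g$ the $r$ indicators with the smallest $|\Delta_{ii}|$.

Suppose instead that $\rho>0$ and $|\Sigma(\theta)-\Sigma_0|=o(\rho)$ along a sequence. The fitted matrix $L_gL_g^\top$ has rank at most $k$. So there are $p\times c$ matrices $Y$ with orthonormal columns such that
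\begin{align}
(LL^\top+\Delta)Y=o(\rho). \label{app}
\end{align}
Pass to a subsequence on which $Y$, $\Delta$ and $\rho$ converge, and each $\Delta_{ii}/\rho$ converges in $[-\infty,\infty]$. Let $J$ be the set of $i$ for which the last limit is finite. Then $|J|\ge p-\ell>r$.

If $\lim\rho>0$, then $J$ contains all rows. We take $\Delta'=\lim\Delta$, $Z=\lim L^\top Y$ and $\iota=1$.

If $\rho\to0$, divide \eqref{app} by $\rho$. The rows in $J$ show that $L^\top Y/\rho$ converges to some $Z$. The other rows then show that the rows of $Y$ outside $J$ tend to zero. We take $\Delta'=\lim\Delta[J,J]/\rho$ and $\iota=0$.

In both cases the limit $Y_J$ has orthonormal columns and $\mathsf M\binom{Y_J}{Z}=0$. Let $I$ be the set of zeros on the diagonal of $\Delta'$. By the definition of $\rho$,
\[
|I|\le p-\ell-1=r+c-1.
\]
Since $L\notin\mathcal N$, we have $|I|>r$. The rows in $I$ give $L_IZ=0$, so $Z=0$. Then $Y_J$ is supported on $I$, and $L_I^\top Y_I=0$. This forces $c\le|I|-r\le c-1$, a contradiction. \qed

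\subsection{The check of [C1](a) in Section 4}\label{appex}
Blocks with one true factor are covered by Remark \ref{remC}. It remains to consider the block with six indicators, for $k_2=3$, which also covers $k_2=2$. The covariance matrix per unit time of $(\xi,\eta^{(1)},\eta^{(2)})$ is
\[
\begin{pmatrix}9&27&18\\27&90&54\\18&54&37\end{pmatrix}.
\]
The set $S$ has two elements. Let $R$ consist of one indicator of $\eta^{(1)}$ and one of $\eta^{(2)}$, both outside $S$. Let $R'$ consist of a further indicator of this block outside $S$, and an indicator of $\xi$. Up to sign and a product of non-zero loadings, $\det\Sigma_0[R,R']$ equals
\[
90\cdot18-27\cdot54=162\qquad\text{or}\qquad54\cdot18-27\cdot37=-27,
\]
according as the further indicator measures $\eta^{(1)}$ or $\eta^{(2)}$. Hence (a) holds.

\end{document}
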